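# The Price of Avoiding the Partition Function in Exponential Family Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching lets a reinforcement learner fit exponential family transitions without computing the partition function. Its regret bound carries a condition number $\nu$ that maximum likelihood does not need. We determine how much of this cost is unavoidable. Consider well-conditioned models with $d\gtrsim\log\nu$ parameters, horizon $H$ and $K$ episodes. For learners that can evaluate the unnormalized density and call a planning oracle, the minimax regret is $\tilde\Theta(H\min\{K,\,d\sqrt K+\nu d^2\})$. Given the partition function, the term $\nu d^2$ disappears. If injective one-way functions exist, this term is also unavoidable for polynomial-time learners that are handed a program for the base measure.

## 1 Introduction

Chowdhury et al. [1] introduced episodic reinforcement learning (RL) with transitions
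$$\mathbb P_W(s'\mid s,a)=q(s')\exp\big(\langle\psi(s'),W\phi(s,a)\rangle-Z(W\phi(s,a))\big),\tag{1}$$
and estimated $W$ by maximum likelihood (MLE). This requires the log-partition function $Z$, which can be intractable. The SMRL algorithm of Li et al. [2] uses score matching instead, so it needs only derivatives of $q$ and $\psi$ at observed states, together with a planning oracle.

For fixed $H$, SMRL has regret $\tilde O(d\sqrt{\nu K})$, where $\nu$ measures the noise in the score matching equations. This is nontrivial only after about $\nu d^2$ episodes. On well-conditioned families MLE needs about $d^2$ episodes, however large $\nu$ is. This raises a question:

> *Is $\nu$ a defect of score matching, or must every learner without the partition function pay for it?*

Hardness of computing $Z$ does not settle the matter, because an interactive learner has three further sources of information. It can contrast the outcomes of two actions, which cancels $q$. It can regress on observed returns. It can also probe its planner, whose answers are integrals against $q$.

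We prove the following.

- There are well-conditioned MDPs on which every learner with a planner and a bounded number of density evaluations is likely to earn nothing for $\tilde\Omega(\nu d^2)$ episodes (Theorem 1). The state dimension grows only logarithmically with the evaluation budget. So the point at which SMRL's guarantee becomes nontrivial is optimal in both $\nu$ and $d$.
- Assuming injective one-way functions, the same bound holds for polynomial-time learners that are given a program for $q$, although planning in these MDPs is easy (Theorem 2).
- A variant of SMRL has regret $\tilde O(Hd\sqrt K+H\nu d^2)$ (Theorem 3). Hence the lower bound is tight, and $\nu$ is not needed in the leading term.

To our knowledge, these are the first regret bounds that separate learners with and without the partition function. Appendix A discusses earlier work and the ideas we borrow.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. We write $\|x\|_A^2=x^\top Ax$ and $t_+=\max\{t,0\}$. A centered vector $X$ is $B$-subgaussian if $\mathbb Ee^{\langle v,X\rangle}\le e^{B\|v\|^2/2}$ for all $v$.

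## 2 Problem statement

An agent plays $K$ episodes of length $H\ge2$, and $T=KH$. The reward $r(s,a)\in[0,1]$ is known. In episode $k$ the agent sees an initial state $s_1^k$ and picks a policy $\pi^k$. With $V_W^\pi(s)$ the expected total reward under (1) and $W_0$ the true matrix, the regret is
$$\mathcal R(K)=\sum_{k=1}^K\Big(\sup_\pi V_{W_0}^\pi(s_1^k)-V_{W_0}^{\pi^k}(s_1^k)\Big).$$

### 2.1 Exponential family transitions

We use the $d$-parameter form of the model, which is covered by both [1] and [2]. Here $W_\theta=A_0+\sum_{i=1}^d\theta_iA_i$ for known matrices $A_i$, and $W_0=W_{\theta_0}$. (The offset $A_0$ can be counted as one more parameter.) Let $\Phi(s,a)\in\mathbb R^{d\times d_\psi}$ have rows $(A_i\phi(s,a))^\top$. We assume $\|\theta_0\|\le B_\star$ and $\|\Phi\|_F\le B_\phi$.

Write $P_\eta\propto q\,e^{\langle\psi,\eta\rangle}$. Following [2], set
$$\mathsf C=\sum_i\partial_i\psi\,\partial_i\psi^\top,\qquad \xi=\sum_i\big(\partial_i\log q\;\partial_i\psi+\partial_i^2\psi\big).$$

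**Assumption 1.** The regularity conditions of [2, Assumption 1] hold, and:

- **(A)** For $\eta=W_0\phi(s,a)$ and $s'\sim P_\eta$, the vector $\xi(s')+\mathsf C(s')\eta$ is centered and $B$-subgaussian.
- **(B)** $\mathsf C(s')\succeq\alpha_1I$ for all $s'$.
- **(C)** $\alpha I\preceq\operatorname{Cov}_{P_\eta}(\psi)\preceq\kappa I$ for all $\eta\in\mathbb R^{d_\psi}$.

Conditions (A) and (B) follow from the assumptions of [2], with $B=2(B_\psi+B_c)$. That paper states the upper bound in (C) at $W_0$, but its KL lemma uses it at other parameters, so we require it everywhere. The constant $\alpha$ matters only for MLE.

The **score matching condition number** is
$$\nu=\max\{1,\kappa B/\alpha_1^2\}.$$
A family is **well-conditioned** if $\kappa/\alpha$ is at most an absolute constant.

### 2.2 Access to the model

The learner knows $\psi,\phi,r$, the $A_i$ and the constants above. It accesses $q$ in two ways.

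- A **query** at any point returns $q$ and all its derivatives there.
- An **$\varepsilon$-planner** is a table $\tilde V(W,\pi,s)\in[0,H]$ that is within $\varepsilon$ of $V_W^\pi(s)$ for every matrix $W$, policy $\pi$ and state $s$.

A **$Q$-query learner** makes at most $Q$ queries, may read the entire table, and has unlimited computation. In particular, it can plan optimistically over any set of models, to accuracy $O(\varepsilon)$. SMRL, run with such a planner, is a $T$-query learner.

## 3 Hard instances via hidden base measures

The construction has two layers. The first is a family whose base measure cancels the effect of $\theta_0$ on every poor action. The second stores this base measure in the sizes of sets that the learner cannot count.

Fix $B\ge4$ and $\varepsilon\in(0,1]$, and put
$$\sigma^2=\frac1B,\quad \zeta=\frac{c_2\varepsilon}{Bd^2H^2},\quad M^2=C_1\log\frac{BdH}{\varepsilon},\quad L=C_2M^2,\quad K_\circ=\Big\lceil\frac{c_1Bd^2}{M^2}\Big\rceil.$$
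Here $c_1,c_2$ are small and $C_1,C_2$ are large absolute constants, with $C_1$ chosen last. Note that $K_\circ\le Bd^2$. The true parameter is $\theta_0=M\omega/d$ for a secret $\omega\in\{\pm1\}^d$.

### 3.1 A latent family

Fix two piecewise polynomial $C^2$ functions $\tau$ and $\chi_1$:

- $\tau$ is odd, $|\tau|\le1$, $\tau=0$ on $[-\frac14,\frac14]$, and $\tau=1$ on $[\frac34,\infty)$.
- $\chi_1(t)=t$ for $|t|\le\frac1{16}$, $0\le\chi_1'\le1$, $\chi_1'=0$ outside $[-5,\frac14]$, and $-8\le\chi_1''\le\frac14$.

Such a $\chi_1$ exists because $\chi_1'$ needs average slopes of only $16/79$ and $-16/3$. For $\mu=(u,y)\in\mathbb R^d\times\mathbb R$, define
$$\chi(y)=M\chi_1(y/M),\qquad b(u)=\frac Md\sum_{i=1}^d\omega_i\tau(u_i/L),$$
$$F_0=-b\chi,\qquad F_1=-b\chi+\Big(b-\frac M{16}\Big)(\chi+6M).$$
Let $\bar P_\eta$ be the law of $(\mu,j)\in\mathbb R^{d+1}\times\{0,1\}$ with density proportional to
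$$\exp\big(-\|\mu\|^2/2+\langle\eta,\mu\rangle+F_j(\mu)\big).$$

The coordinate $u$ will record the action played, and $F_0$ undoes that action's effect on $y$. The branch $F_1$ caps this correction, which keeps the family well-conditioned. Both $F_j$ are affine in $\omega$, which is what allows us to hide them.

Write $\eta_y$ for the last coordinate of $\eta$, and let
$$p(t)=\Pr\big[\mathcal N((1+\sigma^2)t,\,1+\sigma^2)\ge3M/4\big].$$

**Lemma 1.** For every $\omega$:

1. $cI\preceq\operatorname{Cov}_{\bar P_\eta}(\mu)\preceq CI$ for all $\eta$.
2. Suppose $a\in\{\pm1\}^d\cup\{0\}$, $\langle\omega,a\rangle\le d/32$, and $\eta=(La,\langle\theta_0,a\rangle)$. Then $\bar P_\eta$ is within total variation $\zeta$ of $\mathcal N((La,0),I)\otimes\delta_0$.
3. For all $\eta$ and an independent $g\sim\mathcal N(0,1)$, we have $\big|\Pr[y+\sigma^2\eta_y+\sigma g\ge3M/4]-p(\eta_y)\big|\le\zeta$.

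Part 2 makes contrasts between poor actions useless. Part 3 will make the planner uninformative.

### 3.2 Hiding the base measure

Write $F_j=f_{j,0}+\sum_i\omega_if_{j,i}$. Each $f_{j,i}$ is independent of $\omega$, bounded by $m=\lceil6M^2\rceil$, and $CM^2$-Lipschitz. It depends on at most two coordinates, and is constant in each of them on $(-\infty,-L]$ and on $[L,\infty)$.

Cut each axis into these two rays and intervals of length at most $\zeta/(CM^2d)$. On each resulting box $J$, every $f_{j,i}$ varies by at most $\zeta/d$. Fix a point $\mu_J\in J$, and call a pair $(J,j)$ a *label*.

Set $n_1=\lceil md/\zeta\rceil$, $n_2=mK_\circ H$ and $N=50dn_1n_2^2$. For $i\in[d]$ and integers $|l|\le n_1$, let $S_{i,l}$ be a set of bit strings, all of one common length, with
$$|S_{i,l}|=\lceil Ne^{\omega_il/n_1}\rceil\in[N/3,3N].\tag{2}$$
Let $l_i(J,j)$ be an integer nearest to $n_1f_{j,i}(\mu_J)/m$.

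A *ticket* $t\in\{0,1\}^D$ encodes a label $(J,j)$ and $m$ strings for each $i\in[d]$. It is *valid* if, for every $i$, those strings lie in $S_{i,l_i(J,j)}$. Its *weight* is $w(t)=N^{-md}e^{f_{j,0}(\mu_J)}$.

States are pairs $s=(x,z)\in\mathbb R^{d+1}\times\mathbb R^D$, and $\psi(s)=x$. Let $\gamma_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density, and let $\varrho$ be a standard smooth product bump density on $[-\frac13,\frac13]^D$. Define
$$q(x,z)=\sum_{t\text{ valid}}w(t)\,k_{J(t)}(x)\,\varrho(z-t)+\zeta e^{-m}k_{\mathbb R^{d+1}}(x)\,\gamma_1(z),\tag{3}$$
where $k_J(x)=\int_Je^{-\|\mu\|^2/2}\gamma_\sigma(x-\mu)\,d\mu$. This function is smooth and positive. It depends on $\omega$ only through the validity of tickets.

**Lemma 2.** For any sets satisfying (2) and any $\eta$, a sample from $P_\eta$ can be generated as follows.

1. Draw $(\mu,j)$, with $j\in\{0,1,\perp\}$, from a law within total variation $C\zeta$ of $\bar P_\eta$.
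2. Set $x=\mu+\sigma^2\eta+\sigma g$, for an independent $g\sim\mathcal N(0,I)$.
3. If $j=\perp$, draw $z\sim\gamma_1$. Otherwise take a uniform valid ticket with label $(J,j)$, where $J\ni\mu$, and add noise from $\varrho$.

Moreover, Assumption 1 holds with the given $B$, with $\mathsf C=I$, and with $c\le\alpha\le\kappa\le C$. In particular, $\nu=\Theta(B)$.

In the notation of [2], this family has $B_\psi=B$, $B_c=0$ and $\alpha_1=\alpha_2=1$.

### 3.3 The MDP

The actions are $\{\pm1\}^d$, and every episode starts at the origin. A state is *good* if $x_{d+1}\ge3M/4$, and every other nonzero state is *bad*. The reward is $1$ in good states and $0$ elsewhere. Let
$$\phi(s,a)=\begin{cases}(a,0)&s=0,\\(0,1)&s\text{ good},\\(0,0)&s\text{ bad},\end{cases}\qquad W_\theta=\begin{pmatrix}LI_d&0\\\theta^\top&M\end{pmatrix}.$$
We may take $B_\star=M$ and $B_\phi=\sqrt d$.

**Lemma 3.** There is an explicit $\varepsilon$-planner that depends neither on $\omega$ nor on the sets $S_{i,l}$. For $W_\theta$, its value is maximized by the action $\operatorname{sign}(\theta)$. The true optimal value is at least $\frac34(H-1)$.

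Lemmas 1–3 are proved in Appendix B.

## 4 Main results and algorithm

### 4.1 Lower bounds

**Theorem 1 (Query lower bound).** Let $B\ge4$, $d\ge C\log B$, $H\ge2$, $Q\ge1$ and $\varepsilon\in(0,1]$. There is a distribution over the MDPs of Section 3, with state dimension $d\cdot\operatorname{polylog}(BdHQ/\varepsilon)$, and an $\varepsilon$-planner valid for all of them, such that every $Q$-query learner satisfies, for every $K$,
$$\mathbb E\,\mathcal R(K)\ge cH\min\Big\{K,\ \frac{Bd^2}{\log(BdH/\varepsilon)}\Big\}.\tag{4}$$

The next result removes the black box. We use the usual conventions: real numbers are read to polynomially many bits, and Gaussian and bump variables are sampled with negligible error.

**Theorem 2 (Computational lower bound).** Assume there are injective one-way functions secure against polynomial-size circuits. Let $B,d,H,1/\varepsilon$ be as in Theorem 1 and bounded by a polynomial in $n$. There is a distribution over the MDPs of Section 3, each with a program of size $\operatorname{poly}(n)$ that evaluates $q$ and $\nabla q$ in polynomial time, such that every polynomial-time learner given the program satisfies (4) for all large $n$.

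The remaining term of the minimax rate comes from a standard argument.

**Proposition 1.** For all $d,K\ge1$ and $H\ge2$, every learner has expected regret at least $cH\min\{K,d\sqrt K\}$ on some Gaussian model with known $q$ and $\nu=\kappa=\alpha=1$.

These three results are proved in Appendix C.

### 4.2 Algorithm specification

We add one constraint to SMRL: a candidate model must also explain the observed returns. Let $\Theta=\{\theta:\|\theta\|\le B_\star\}$ and
$$\lambda=B_\star^{-2},\qquad\iota=\log(2+\kappa TB_\phi^2B_\star^2)+\log(4K/\delta),\qquad\beta=6\sqrt{\nu d\iota}.$$
For a trajectory, let $G=\kappa\sum_h\Phi_h\Phi_h^\top$, and let $R$ be its total reward divided by $H$. Write $G_k,R_k$ for their values in episode $k$, and set $\Lambda_k=\lambda I+\sum_{j<k}G_j$.

**Algorithm 1.** In episode $k$:

1. Compute the score matching estimator from all past transitions $t$:
$$\hat\theta_k=-\Big(\sum_t\Phi_t\mathsf C_t\Phi_t^\top+\frac{\alpha_1\lambda}\kappa I\Big)^{-1}\sum_t\Phi_t(\xi_t+\mathsf C_tA_0\phi_t).$$
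2. With $\mathcal L_k(\theta)=\sum_{j<k}\big(\tilde V(W_\theta,\pi^j,s_1^j)/H-R_j\big)^2$ and a large absolute constant $C_3$, form
$$\Theta_k=\big\{\theta\in\Theta:\ \|\theta-\hat\theta_k\|_{\Lambda_k}\le\beta/2,\ \ \mathcal L_k(\theta)\le\inf\nolimits_\Theta\mathcal L_k+C_3d\iota\big\}.$$
3. Choose $\theta_k\in\Theta_k$ and $\pi^k$ maximizing $\tilde V(W_\theta,\pi,s_1^k)$ to within $\varepsilon$, and run $\pi^k$. If $\Theta_k$ is empty, act arbitrarily.

This is a $T$-query learner. It asks more of the planner than SMRL does, and we do not claim that step 3 runs in polynomial time.

### 4.3 Regret guarantee

**Theorem 3.** Suppose Assumption 1 holds, with $\alpha=0$ allowed, and $\varepsilon\le1/K$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathcal R(K)\le CH\big(d\iota\sqrt K+\nu d^2\iota^2\big).$$
If $\alpha>0$ and regularized MLE replaces step 1, the same holds with $(\kappa/\alpha)^2$ in place of $\nu$ throughout.

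The proof is in Appendix D.

## 5 Learning with and without the partition function

Consider well-conditioned models with condition number at most $\nu$ and with $\kappa B_\phi^2B_\star^2$ polynomially bounded. Take $d\ge C\log(2\nu)$, $Q\ge T$ and $\varepsilon=1/K$. Our results give the following rates.

| Access to the model | Minimax expected regret |
|---|---|
| Planner and log-partition function | $\tilde\Theta\big(H\min\{K,\ d\sqrt K\}\big)$ |
| Planner and $Q$ density queries | $\tilde\Theta\big(H\min\{K,\ d\sqrt K+\nu d^2\}\big)$ |

For the second row, apply Theorem 1 with $B$ a constant multiple of $\nu$. For bounded $\nu$, and for the first row, use $\min\{K,d^2\}\le d\sqrt K$.

**Comparison with SMRL.** For fixed $H$, the bound $d\sqrt{\nu K}$ of [2] is optimal at $K\asymp\nu d^2$, up to logarithms. For smaller $K$, every query learner has essentially linear regret. For larger $K$ the bound can be improved by the factor $\min\{\sqrt\nu,\sqrt{K/(\nu d^2)}\}$, and by no more.

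**Comparison with MLE.** On the MDPs of Theorem 2, MLE reaches small average regret after $\tilde O(d^2)$ episodes, while polynomial-time learners need $\tilde\Omega(\nu d^2)$. The ratio can be any polynomial in $n$.

Score matching attains the larger figure on these MDPs in polynomial time. Under uniformly random first actions, $-a_i\xi_{d+1}(s_2)$ has mean $M\omega_i/d$ and is $(B+M^2/d)$-subgaussian about it. Averaging over $O(Bd^2\log d)$ episodes therefore recovers $\omega$ with high probability.

**Fully unknown matrices.** Our instances have $d_\phi=d_\psi=d+1$, and withholding the structure of $W_0$ cannot help the learner. So $\tilde\Omega(\nu d_\phi d_\psi)$ episodes are also necessary when the whole matrix is unknown. The exponent of $\nu$ is again optimal, but we make no such claim about the dimensions in that setting.

## 6 Conclusion

Avoiding the partition function costs an additive $\tilde\Theta(\nu d^2)$ episodes in the worst case, and an algorithm built on score matching pays no more. Three questions remain.

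- *Weaker oracles.* Can Theorem 3 be attained in polynomial time using only optimistic planning over ellipsoids?
- *Exact planners.* The bound (4) degrades with $\log(1/\varepsilon)$, so it does not cover a planner of infinite precision.
- *Natural base measures.* Our $q$ is highly multimodal and is chosen jointly with $\theta_0$. Does the gap occur for low-degree polynomial energies?

## A Related work

Likelihood-based regret bounds are known for exponential family transitions [1, 3], Gaussian dynamics [4], and general model classes [5]. These are upper bounds, and they do not address what is lost when the likelihood is unavailable.

The closest results concern i.i.d. estimation. Koehler et al. [6] show that score matching can be much less efficient than MLE on multimodal families. Pabbaraju et al. [7] give a family whose likelihood is NP-hard to evaluate, but on which score matching loses only a polynomial factor. Montanari [8] proves hardness of estimation from sufficient statistics, and Ge et al. [9] prove query lower bounds for normalizing constants. Each of these limits a particular method or subroutine, whereas our bounds apply to all query-bounded or polynomial-time learners in an interactive problem. Computational gaps in RL are known under linear value functions [10], and cryptographic gaps in sample complexity go back to [11].

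Several of our ingredients have precedents:

- Our learner effectively faces a mixture with an unknown mixing law, a setting in which Lindsay [12] studied the efficiency of the conditional score.
- The difficulty of counting a set from samples and membership tests is a birthday argument; see [13].
- The return constraint follows [14, 15].
- Faury et al. [16] moved a condition number into an additive term for logistic bandits.
- Proposition 1 is the usual hypercube argument with nearly absorbing states, as in [17].

## B Details of the hard instances

### B.1 Proof of Lemma 1

We have $|b|\le M$ and $M\le\chi+6M\le7M$. The bounds on $\chi_1''$ give
$$-\tfrac12\le b_0\chi''(y)\le16\qquad\text{for all }y\text{ and all }b_0\in[-2M,M/16].\tag{5}$$
Let $F=\log(e^{F_0}+e^{F_1})$ and $b^-=\min\{b,M/16\}$. Then $0\le F-\max_jF_j\le\log2$, and
$$\max_jF_j=-b\chi+\big(b-\tfrac M{16}\big)_+(\chi+6M)=-b^-\chi+6M\big(b-\tfrac M{16}\big)_+.\tag{6}$$

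**Part 1.** Let $\rho(t)=M^{-1}\log(1+e^{Mt})$. It satisfies $0\le\rho(t)-t_+\le1/M$, $0\le\rho'\le1$ and $0\le\rho''\le M$. Define
$$\tilde F=-b\chi+\rho(b-M/16)\,(\chi+6M),$$
so that $|\tilde F-F|\le7$. We have $-\partial_y^2\tilde F=b_0\chi''$ with $b_0=b-\rho(b-M/16)\in[-2M,M/16]$, so (5) applies.

For the other second derivatives, $\|\nabla b\|\le CM/L$ and $\|\nabla^2b\|\le CM/L^2$ give
$$\|\partial_y\nabla_u\tilde F\|\le CM/L,\qquad\|\nabla_u^2\tilde F\|\le CM^4/L^2.$$
For large $C_2$, these blocks together have operator norm at most $1/4$. The Hessian of $\|\mu\|^2/2-\langle\eta,\mu\rangle-\tilde F$ therefore lies between $I/4$ and $18I$. The corresponding probability density is within a factor $e^{14}$ of the density of $\mu$. Fact 1 (Appendix E) completes the proof.

**Part 2.** Put $b_0=\langle\theta_0,a\rangle\in[-M,M/32]$. Relative to $\mathcal N((La,0),I)$, branch $j$ has unnormalized density $e^{b_0y+F_j}$. Let $E=\{\|u-La\|_\infty\le L/4\}$.

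On $E$ we have $\tau(u_i/L)=a_i$, and so $b(u)=b_0$. Consequently
$$F_1\le F_0-M^2/32,\qquad b_0y+F_0=b_0(y-\chi(y)).$$
The last expression vanishes for $|y|\le M/16$. By (5) and Taylor's theorem, it is at most $y^2/4$ everywhere.

Thus branch $0$ has relative density exactly $1$ on $E\cap\{|y|\le M/16\}$, a set of Gaussian measure at least $1-Cde^{-cM^2}$. All remaining mass on $E$ is at most $Ce^{-cM^2}$.

Off $E$, use $F_j\le6M^2$ and $\mathbb Ee^{b_0y}\le e^{M^2/2}$. The mass there is at most $4d\,e^{7M^2-L^2/32}\le4de^{-M^2}$. After normalizing, the total variation distance is at most $Cde^{-cM^2}$. This is at most $\zeta$ for large $C_1$.

**Part 3.** Condition on $u$. The density of $y$ is proportional to
$$e^{-(y-\eta_y)^2/2}\,e^{F(u,y)-F(u,M)},$$
and the second factor equals $1$ for $y\ge M/4$.

Suppose $\eta_y\ge M/2$. Then $\chi(\eta_y)=\chi(M)$ and $\chi'(\eta_y)=0$. By (6), (5) and Taylor's theorem at $\eta_y$, the second factor is at most
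$$2e^{-b^-(\chi(y)-\chi(\eta_y))}\le2e^{(y-\eta_y)^2/4}.$$
The mass below $M/4$ is therefore at most $Ce^{-cM^2}$. So the law of $y$ is within $Ce^{-cM^2}$ of $\mathcal N(\eta_y,1)$, which proves the claim in this case.

Now suppose $\eta_y<M/2$. Given $u$, the law of $y$ is stochastically increasing in $\eta_y$, because its likelihood ratios are monotone. Both probabilities in the claim are thus at most $p(M/2)+Ce^{-cM^2}$. Finally, $p(M/2)\le e^{-cM^2}$ because $(1+\sigma^2)M/2\le5M/8$. ∎

### B.2 Proof of Lemma 2

The valid tickets with label $(J,j)$ have total weight
$$e^{f_{j,0}(\mu_J)}\prod_{i=1}^d\big(|S_{i,l_i(J,j)}|/N\big)^m.$$
For every $\mu\in J$, the logarithm of this weight is within $6\zeta$ of $F_j(\mu)$. Indeed, the ceilings in (2) contribute at most $3md/N\le3\zeta$, rounding the $l_i$ contributes at most $\zeta$, and variation over $J$ contributes at most $2\zeta$. The last term of (3), which we index by $j=\perp$, has weight $\zeta e^{-m}\le\zeta e^{F_0(\mu)}$.

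The sampling procedure now follows from the identity
$$\gamma_\sigma(x-\mu)e^{\langle\eta,x\rangle}=e^{\langle\eta,\mu\rangle+\sigma^2\|\eta\|^2/2}\,\gamma_\sigma(x-\mu-\sigma^2\eta).$$
The density of $\mu$ is within an absolute factor of its density under $\bar P_\eta$. Also $\operatorname{Cov}(x)=\operatorname{Cov}(\mu)+\sigma^2I$. Lemma 1 and Fact 1 then give (C).

Since $\psi(x,z)=x$, we have $\mathsf C=I$ and $\xi=\nabla_x\log q$. Differentiating the mixture gives
$$\xi+\eta=\nabla_x\log P_\eta(x,z)=\mathbb E[-g/\sigma\mid x,z].$$
This vector is centered, and it is $\sigma^{-2}$-subgaussian by Jensen's inequality. The regularity conditions hold because $P_\eta$ is smooth and positive on the whole space, has Gaussian tails, and has integrable $\xi$. ∎

### B.3 Proof of Lemma 3

Consider the chain on $\{\text{origin},\text{good},\text{bad}\}$ that moves to good with probability $p((W\phi(s,a))_{d+1})$, and to bad otherwise. Let $\tilde V$ be its value. Actions matter only at the origin, which is almost surely never revisited.

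By Lemma 1(3) and Lemma 2, for every $W$ this chain can be coupled to the MDP with failure probability at most $C\zeta$ per step. The values therefore differ by at most $CH^2\zeta\le\varepsilon$.

For $W_\theta$, good states are worth more than bad ones in the chain, and $p$ is increasing. So $\operatorname{sign}(\theta)$ maximizes $\tilde V$. Since $p(M)\ge1-\zeta$, playing $\omega$ in the true MDP makes $s_2,\dots,s_H$ all good with probability at least $1-CH\zeta\ge3/4$. ∎

## C Lower bound proofs

### C.1 Proof of Theorem 1

Draw $\omega$ uniformly. Given $\omega$, draw the $S_{i,l}$ independently and uniformly among subsets of $\{0,1\}^n$ of the sizes (2), where $n=\lceil\log_2(60QmdN)\rceil$. The state dimension is then as claimed. Give the learner the planner of Lemma 3.

Say that the learner *succeeds* if, within $K_\circ$ episodes, it visits a good state or plays a first action $a$ with $\langle\omega,a\rangle>d/32$. (If $K<K_\circ$, extend the learner arbitrarily.) We show that it succeeds with probability at most $1/2$, by changing the experiment three times.

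**Experiment 1.** Let $a$ denote the action played at the first step of an episode, and put $a=0$ at later steps. Generate each transition as in Lemma 2 with $\eta=(La,\langle\theta_0,a\rangle)$, but draw $\mu\sim\mathcal N((La,0),I)$ and set $j=0$.

Until success, this $\eta$ is the true natural parameter and Lemma 1(2) applies. By coupling, the success probability changes by at most $CK_\circ H\zeta\le1/10$.

In this experiment, the strings in the tickets can be read in order from lists drawn in advance. Each $S_{i,l}$ needs a list of $n_2$ independent uniform elements.

**Experiment 2.** Draw these lists without replacement. There are at most $3dn_1$ lists, and each had a repetition with probability at most $3n_2^2/(2N)$. The success probability changes by at most $1/10$.

**Experiment 3.** Answer queries as if each $S_{i,l}$ contained only its list.

Near any point, at most one term of the sum in (3) is nonzero. A query is thus determined by at most $md$ membership tests. Given $\omega$ and the lists, the unlisted part of each set is uniform and independent of the run of Experiment 3. The two experiments agree unless a test hits an unlisted element. This has probability at most
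$$\frac{3NQmd}{2^n-n_2}\le\frac1{10}.$$

**Analysis of Experiment 3.** The lists are uniform tuples of distinct strings, so they are independent of $\omega$. So are the planner and the rule for answering queries. The run therefore depends on $\omega$ only through
$$Y_k=\langle\theta_0,a_k\rangle+\sqrt B\,g_k,\qquad g_k\sim\mathcal N(0,1).$$
Here $a_k$ is the first action of episode $k$, and the next state has $x_{d+1}=y+\sigma^2Y_k$.

Let $\mathcal T$ consist of $Y_1,\dots,Y_{K_\circ-1}$ and all randomness used in the run other than $\omega$ and the $g_k$. It determines $a_1,\dots,a_{K_\circ}$. Flipping one coordinate of $\omega$ changes the law of $\mathcal T$ by KL divergence at most
$$(K_\circ-1)\frac{(2M/d)^2}{2B}\le2c_1.$$
By independence of the $\omega_i$ and convexity of KL divergence,
$$I(\omega;\mathcal T)\le\sum_iI(\omega_i;\mathcal T\mid\omega_{-i})\le2c_1d.$$

If $\omega$ and $\mathcal T$ were independent, Hoeffding's inequality would bound the probability that some $\langle\omega,a_k\rangle$ exceeds $d/32$ by $K_\circ e^{-d/2048}$. This is at most $e^{-d/4096}$, since $d\ge C\log B$. By Fact 2, the actual probability is at most
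$$\frac{4096\,(2c_1d+\log2)}d\le\frac1{10}.$$
Given the past, each $x_{d+1}$ is Gaussian with mean at most $M/4$ and variance at most $5/4$. So a good state occurs with probability at most $K_\circ He^{-M^2/10}\le1/10$.

**Conclusion.** Adding the five terms, the real learner succeeds with probability at most $1/2$. Without success it earns nothing in the first $K'=\min\{K,K_\circ\}$ episodes. By Lemma 3,
$$\mathbb E\,\mathcal R(K)\ge\mathbb E\,\mathcal R(K')\ge\big(\tfrac34-\tfrac12\big)(H-1)K'\ge HK'/8.\qquad∎$$

### C.2 Proof of Theorem 2

Only the choice of sets changes. Let $\operatorname{Com}$ be the commitment scheme of Fact 3. For each $(i,l)$, independently choose a uniform subset $U\subseteq[3N]$ of the size (2), and uniform strings $o_1,\dots,o_{3N}\in\{0,1\}^n$. Publish the commitments $\mathsf c_v=\operatorname{Com}(\mathbf 1\{v\in U\},o_v)$, and define
$$S_{i,l}=\{(v,o):\operatorname{Com}(1,o)=\mathsf c_v\}.$$
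By injectivity this set has exactly $|U|$ elements, so Lemmas 2 and 3 apply.

Membership can be tested in polynomial time, and $k_J$ is a product of one-dimensional Gaussian integrals. This gives the program for $q$ and $\nabla q$. Its only $\omega$-dependent part is the polynomially long table of commitments.

Experiments 1 and 2 are as before. In Experiment 3, replace each commitment whose index lies in $U$ but not in the list by a commitment to $0$.

Experiment 2 never uses the openings of these commitments. Given $\omega$, the sets $U$ and the lists, it runs in polynomial time, including the test for success. Replacing the commitments one at a time and applying Fact 3 shows that the success probability changes negligibly.

Each table now commits to $1$ at $n_2$ uniformly random indices, whose openings form the list, and to $0$ elsewhere. The program and lists are thus jointly independent of $\omega$. The rest of the proof of Theorem 1 applies unchanged. ∎

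### C.3 Proof of Proposition 1

Let $s'=W\phi(s,a)+\mathcal N(0,1)$ on $\mathbb R$, with initial state $0$, actions $\{\pm1\}^d$ and reward $\mathbf 1\{s>0\}$. Put $\phi(0,a)=(a,0)$, and $\phi(s,a)=(0,\operatorname{sign}s)$ for $s\ne0$. For uniform $\omega$, let
$$W_0=\big(\Delta\omega^\top,\sqrt{2\log(4H)}\big),\qquad\Delta=\min\{1/d,\,1/(4\sqrt K)\}.$$

After the first step, the sign of the state flips with probability at most $1/(4H)$ per step. A positive second state is therefore worth at least $(H-1)/2$ more than a negative one. Since $|\Delta\langle\omega,a\rangle|\le1$, each coordinate with $a_i\ne\omega_i$ costs at least $cH\Delta$.

Flipping $\omega_i$ changes the law of the whole interaction by KL divergence at most $2K\Delta^2\le1/8$. By Pinsker's inequality, each coordinate is wrong with probability at least $3/8$ in each episode. The expected regret is thus at least $cHKd\Delta$. ∎

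## D Proof of the regret guarantee

**Notation.** Let $\mathbb E_k$ denote expectation under the true model, given the past, $s_1^k$ and $\pi^k$. Define
$$v_k(\theta)=\frac{V_{W_\theta}^{\pi^k}(s_1^k)}H,\qquad D_k(\theta)=\mathbb E_k\min\{1,\|\theta-\theta_0\|_G^2\},\qquad w_k=\mathbb E_k\min\{1,\beta^2\operatorname{tr}(\Lambda_k^{-1}G)\}.$$

### D.1 Preliminary lemmas

The first lemma shows that $v_k$ is nearly affine on the confidence ellipsoid. Its error term involves $D_k(\theta)$ as well as $w_k$, which is what yields the sharp power of $d$.

**Lemma 4 (Linearization).** There is a vector $g_k$ with $\|g_k\|^2\le\kappa HB_\phi^2$ such that, whenever $\|\theta-\theta_0\|_{\Lambda_k}\le\beta$, we have $D_k(\theta)\le w_k$ and
$$|v_k(\theta)-v_k(\theta_0)-\langle g_k,\theta-\theta_0\rangle|\le17\sqrt{w_kD_k(\theta)}.$$

*Proof.* Drop the index $k$, and put $\Delta=\theta-\theta_0$ and $D=D(\theta)$. The first claim follows from $\|\Delta\|_G^2\le\beta^2\operatorname{tr}(\Lambda^{-1}G)$.

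The log-likelihood ratio of $\theta$ to $\theta_0$ at step $h$ is $\langle\Delta,X_h\rangle-Y_h$, where
$$X_h=\Phi_h\big(\psi(s_{h+1})-\nabla Z(W_0\phi_h)\big),\qquad0\le Y_h\le\tfrac\kappa2\|\Phi_h^\top\Delta\|^2.$$
The $X_h$ are martingale differences. Let $\ell$ be the likelihood ratio of the whole trajectory, and let $G_{\le h}$ be the sum of the first $h$ terms of $G$.

A *cutoff* is a nonincreasing sequence of indicators $I_h$, each determined by $(s_1,a_1,\dots,s_h,a_h)$, such that $I_h=1$ implies $\|\Delta\|^2_{G_{\le h}}\le1$. Let $\ell'$ be the product of the one-step ratios with $I_h=1$, and let $E=\{I_H=0\}$. Then $\ell'=\ell$ off $E$. Moreover, $\ell'$ is the conditional expectation of $\ell$ given the stopped history, which determines $E$. Finally,
$$\mathbb E\ell'=1,\qquad-\mathbb E\log\ell'=\mathbb E\sum_hI_hY_h\le D/2.\tag{7}$$

*First cutoff.* Take $I_h=\mathbf 1\{\|\Delta\|_{G_{\le h}}^2\le1\}$, so that $\Pr(E)\le D$. By (7) and $\sqrt x\ge1+\frac12\log x$, we get $\mathbb E\sqrt{\ell'}\ge1-D/4$. Equivalently, $\mathbb E(\sqrt{\ell'}-1)^2\le D/2$. By Cauchy–Schwarz,
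$$\mathbb E\sqrt\ell\ge\mathbb E\sqrt{\ell'}-\mathbb E[\mathbf 1_E\sqrt{\ell'}]\ge1-D/4-D-D/\sqrt2\ge1-2D.$$
Hence $\mathbb E(\sqrt\ell-1)^2\le4D$.

*Second cutoff.* Take $I_h=\mathbf 1\{\beta^2\operatorname{tr}(\Lambda^{-1}G_{\le h})\le1\}$. This does not depend on $\theta$, and $\Pr(E)\le w$. Define $g=\mathbb E[R\sum_hI_hX_h]$. Orthogonality of martingale differences gives the bound on $\|g\|$.

Conditional Jensen and $|\ell-1|\le2|\sqrt\ell-1|+(\sqrt\ell-1)^2$ give
$$\mathbb E|\ell-\ell'|\le2\,\mathbb E[\mathbf 1_E|\ell-1|]\le8\sqrt{wD}+8D\le16\sqrt{wD}.$$
Also,
$$\mathbb E[R(\ell'-1)]-\langle g,\Delta\rangle=\mathbb E[R(\ell'-1-\log\ell')]-\mathbb E\Big[R\sum_hI_hY_h\Big].$$
Both terms on the right lie in $[0,D/2]$, by (7) and $R\in[0,1]$. Since $v(\theta)-v(\theta_0)=\mathbb E[R(\ell-1)]$, the lemma follows. ∎

**Lemma 5 (Concentration).** With probability at least $1-\delta$, for all $k\le K$ we have $\theta_0\in\Theta_k$, and every $\theta\in\Theta_k$ satisfies
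$$\sum_{j<k}(v_j(\theta)-v_j(\theta_0))^2\le Cd\iota,\qquad\sum_{j<k}D_j(\theta)\le C\nu d\iota.$$
On the same event, $\sum_{k\le K}w_k\le C\nu d^2\iota^2$.

*Proof.* We use four events, each failing with probability at most $\delta/4$. Note that $\log\det(\Lambda_{K+1}/\lambda)\le d\iota$.

*The ellipsoid.* The estimator $\hat\theta_k$ minimizes a quadratic whose Hessian is at least $(\alpha_1/\kappa)\Lambda_k$. Its gradient at $\theta_0$ is
$$\sum_t\Phi_t(\xi_t+\mathsf C_tW_0\phi_t)+(\alpha_1\lambda/\kappa)\theta_0.$$
Strong convexity and Fact 4, applied to $\sqrt\kappa\,\Phi_t$, give
$$\|\hat\theta_k-\theta_0\|_{\Lambda_k}\le\frac\kappa{\alpha_1}\sqrt{3Bd\iota/\kappa}+1\le\beta/2.$$

*The returns.* Both $v_j$ (by Pinsker's inequality) and $\min\{1,\|\cdot-\theta_0\|_G^2\}$ are $2\sqrt{\kappa H}B_\phi$-Lipschitz. Take a net of $\Theta$ with mesh $1/(K\sqrt{\kappa H}B_\phi)$ and log-cardinality at most $Cd\iota$. Passing to the net changes the sums below by $O(1)$, and so does replacing $\tilde V$ by $V$.

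For fixed $\theta$, put $x_j=v_j(\theta)-v_j(\theta_0)$ and $e_j=R_j-v_j(\theta_0)$. By Hoeffding's lemma, $\exp\sum_{j<k}(2x_je_j-x_j^2/2)$ is a supermartingale. The maximal inequality and a union bound over the net give, for all $k$ and all $\theta\in\Theta$,
$$\mathcal L_k(\theta)-\mathcal L_k(\theta_0)\ge\tfrac12\sum_{j<k}x_j^2-C_3d\iota.$$
Hence $\theta_0\in\Theta_k$, and the first inequality of the lemma holds.

*The remaining sums.* Any $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. So for adapted $X_j\in[0,1]$, with probability at least $1-\delta'$,
$$\sum_{j<k}\mathbb E_jX_j\le2\sum_{j<k}X_j+2\log(1/\delta')\quad\text{for all }k.$$
Applied over the net, this gives $\sum_{j<k}D_j(\theta)\le2\|\theta-\theta_0\|_{\Lambda_k}^2+Cd\iota$. On $\Theta_k$ the right side is at most $C\nu d\iota$. Applied once more, together with Fact 5, it gives $\sum_kw_k\le4\beta^2d\iota+2\iota$. ∎

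### D.2 Regret proof

*Proof of Theorem 3.* Work on the event of Lemma 5. Put $\Delta_k=\theta_k-\theta_0$, so that $\|\Delta_k\|_{\Lambda_j}\le\beta$ for all $j\le k$. Optimism and Lemma 4 give
$$\mathcal R(K)\le3K\varepsilon+H\sum_k\big(v_k(\theta_k)-v_k(\theta_0)\big)\le3+H\sum_k\big(\min\{1,|\langle g_k,\Delta_k\rangle|\}+17w_k\big).$$

For the analysis, define
$$\varpi_j=\frac1{1+\nu w_j},\qquad\Sigma_k=\lambda I+\sum_{j<k}\varpi_jg_jg_j^\top.$$
Since $\varpi_j\le1$ and $\varpi_jw_j\le1/\nu$, Lemmas 4 and 5 give
$$\|\Delta_k\|_{\Sigma_k}^2\le4+2\sum_{j<k}(v_j(\theta_k)-v_j(\theta_0))^2+\frac{578}\nu\sum_{j<k}D_j(\theta_k)\le Cd\iota.$$
Therefore
$$\min\{1,|\langle g_k,\Delta_k\rangle|\}\le C\sqrt{d\iota/\varpi_k}\;\min\{1,\sqrt{\varpi_k}\,\|g_k\|_{\Sigma_k^{-1}}\}.$$

The bound on $\|g_k\|$ gives $\log\det(\Sigma_{K+1}/\lambda)\le d\iota$. By Cauchy–Schwarz and Fact 5, the sum over $k$ of the last display is at most
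$$Cd\iota\sqrt{K+\nu\textstyle\sum_kw_k}\le C\big(d\iota\sqrt K+\nu d^2\iota^2\big).$$
Adding $17\sum_kw_k$ proves the first claim.

For MLE, minimize the negative log-likelihood plus $\frac{\alpha\lambda}{2\kappa}\|\theta\|^2$. The Hessian is at least $(\alpha/\kappa)\Lambda_k$. The noise $\psi-\nabla Z$ in the gradient is $\kappa$-subgaussian by (C). So the ellipsoid step holds with $(\kappa,\alpha)$ in place of $(B,\alpha_1)$, and no other step involves the estimator. ∎

## E Technical results

**Fact 1 (Brascamp–Lieb and Cramér–Rao inequalities).** If $U\in C^2$ and $aI\preceq\nabla^2U\preceq a'I$ with $a>0$, then the density proportional to $e^{-U}$ has covariance between $I/a'$ and $I/a$. If two probability densities are within a factor $\Gamma$ of each other, so are their covariances, since $\operatorname{Var}f=\min_t\mathbb E(f-t)^2$.

**Fact 2 (Fano's inequality).** If an event has probability at most $p_0<1$ under the product of the marginals of $(X,Y)$, then its probability under the joint law is at most $(I(X;Y)+\log2)/\log(1/p_0)$.

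**Fact 3 (Commitments; [19, Section 4.4.1]).** Under the assumption of Theorem 2, there is an injective polynomial-time map $\operatorname{Com}$ on $\{0,1\}\times\{0,1\}^n$ such that, for uniform $o$, polynomial-size circuits distinguish $\operatorname{Com}(0,o)$ from $\operatorname{Com}(1,o)$ with only negligible advantage.

**Fact 4 (Self-normalized bound; [18], vector form in [2]).** Let $\Psi_t$ be predictable matrices, and let $e_t$ be conditionally centered and $B$-subgaussian. Put $\Lambda=\lambda I+\sum_{t\le n}\Psi_t\Psi_t^\top$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{t\le n}\Psi_te_t\Big\|_{\Lambda^{-1}}^2\le B\big(\log\det(\Lambda/\lambda)+2\log(1/\delta)\big).$$

**Fact 5 (Elliptical potential).** If $G_k\succeq0$ and $\Lambda_k=\lambda I+\sum_{j<k}G_j$, then
$$\sum_{k\le K}\min\{1,\operatorname{tr}(\Lambda_k^{-1}G_k)\}\le2\log\det(\Lambda_{K+1}/\lambda).$$
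This follows by telescoping from $\min\{1,\operatorname{tr}X\}\le2\log\det(I+X)$ for $X\succeq0$.
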